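# Overparameterization Is Unavoidable: Hardness of Learning Input-Convex Multi-Layer Polynomial Networks with Active Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Provable methods for learning multi-layer networks usually fit a model much larger than the target. Tang, Chen, Ding and Fang recently avoided this for well-conditioned input-convex polynomial networks of fixed depth by using exact value queries. We show that for general input-convex polynomial networks it cannot be avoided, assuming pseudorandom functions in $\mathsf{NC}^1$.

Fix any even activation degree. Consider networks whose input dimension, width and total degree all equal $d$, and which depend on a constant number $r$ of known coordinates. They have $\widetilde O(d^2)$ weights, and interpolation learns them with $d^{O(r)}$ parameters. We prove that every polynomial-time learner needs a model of pseudo-dimension $d^{\Omega(r)}$. This holds for every architecture, with exact queries, even to improve on the Gaussian squared error of the zero predictor by one percent. Under subexponential security, smaller models need time $\exp(d^{\Omega(1/r)})$, which is doubly exponential in the depth. When $r$ is unrestricted, no model can learn the class in polynomial time.

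## 1 Introduction

A polynomial network can always be learned by ignoring its layers and fitting every coefficient of the polynomial it computes. The resulting model may be vastly larger than the network. A basic question is whether an efficient algorithm can instead produce a model whose size is comparable to that of the target.

Tang et al. (2026) point out that this question is open even for polynomial activations and learner-designed inputs. They give a positive answer for input-convex networks, which have even monomial activations and nonnegative weights after the first layer. Under rank, conditioning and spectral-gap assumptions, they recover a depth-$L$ network from $d^{L^2+O(L)}$ exact value queries.

One might hope that convexity and exact queries suffice on their own. The queries are very strong: if the total degree is polynomial, they give exact derivatives, values at complex points, and the restriction of the target to any line.

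We show that they do not suffice. For targets of total degree $q$ on $r$ relevant coordinates, interpolation uses $q^{O(r)}$ parameters. We construct input-convex networks with $\widetilde O(q^2)$ weights for which every efficient learner needs capacity $q^{\Omega(r)}$. This has three consequences.

- **No fixed polynomial overparameterization is enough.** The capacity needed for efficient learning is $q^{\Theta(r)}$, so interpolation is optimal up to the constant in the exponent.
- **Overparameterization gives an exponential speedup.** For fixed $r$, a large linear model is trained in polynomial time. Under subexponential security, any model of capacity $q^{cr}$ needs time $\exp(q^{\Omega(1/r)})$. For large $r$ this includes the target architecture.
- **The full class is hard for all models.** No learner runs in time polynomial in the size and degree. Under subexponential security, the time is at least $d^{\Omega(L/\log\log d)}$ for depths between order $\log\log d$ and $\log d$.

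The proof has two main parts. The first adds a tiny pseudorandom polynomial to the target, after which exact values reveal no more than approximate ones. The second implements the construction exactly with nonnegative weights at logarithmic depth.

## 2 Related Work

**Parameter Recovery with Queries.** Besides Tang et al. (2026), positive results cover three-layer ReLU networks in general position (Daniely and Granot, 2023) and various sums of powers of polynomials (Garg et al., 2020; Shpilka and Tal, 2026; Kaplan et al., 2026). Usevich et al. (2025) prove generic identifiability of deep polynomial networks. These results do not give efficient learning of arbitrary input-convex networks, an architecture due to Amos et al. (2017).

**Hardness of Learning.** Cryptography rules out learning Boolean formulas from examples (Kearns and Valiant, 1994) and from membership queries (Kharitonov, 1993). Hardness from random examples is known for arithmetic circuits (Klivans and Sherstov, 2009), and Livni et al. (2014) discuss both hardness and overparameterization for polynomial networks. NP-hardness of symmetric tensor rank (Shitov, 2016) concerns exact representations of minimum width.

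The closest result is that of Chen et al. (2022). Building on Daniely and Vardi (2021), they use pseudorandom functions to show that ReLU networks are hard to learn from queries under Gaussian inputs. We borrow their idea of suppressing the target near cell boundaries. Their argument uses functions that are exactly constant on open sets, so it does not apply to polynomials. We know of no earlier lower bound for input-convex polynomial networks that allows both exact queries and overparameterized models.

**Masking and Positive Representations.** Masking by a truly random polynomial is used in zero-knowledge proofs (Ben-Sasson et al., 2017). Hiding a small integer under a large uniform one is known as smudging (Asharov et al., 2012). Our mask must itself have a small circuit, which relates it to the pseudorandom polynomials sought by Aaronson and Drucker (2008) and Forbes et al. (2017). It must also be real, have a small dynamic range, and be computable with nonnegative weights. For the last requirement we use the kernel-inversion method of Reznick (1995) and Fang and Fawzi (2021), together with polynomial self-maps of spheres (Wood, 1968).

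## 3 Problem Setup and Preliminaries

Fix an even integer $k\ge2$ and let $\sigma(z)=z^k$. Unless stated otherwise, constants depend only on $k$. Logarithms are base two, and $T_v$ is the Chebyshev polynomial of degree $v$. A depth-$L$ input-convex polynomial network is
$$f(x)=a^\top\sigma\big(W_{L-1}^\top\,\sigma(\cdots\sigma(W_1^\top x))\big),$$
where $W_1$ is real and $W_2,\dots,W_{L-1},a$ are entrywise nonnegative. It is convex and homogeneous of degree $q=k^{L-1}$.

Let $\mathcal N(d,L,r)$ be the class of such functions on $\mathbb R^d$ with all hidden widths $d$, subject to two restrictions:

- The first layer reads only $x_1,\dots,x_r$.
- The coefficients of $f$ are rationals over a common denominator, and the numerators and denominator have at most $q^2$ bits.

These restrictions only strengthen a lower bound. Interpolation on $\{0,\dots,q\}^r$ learns this class exactly in time $\mathrm{poly}(d)\,q^{O(r)}$, using a linear model of dimension at most $(q+1)^r$.

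**Definition 3.1 (Learner).** A learner of *cost* $N$ and *capacity* $V$ has two components.

1. A family $\{h_\vartheta\}$ of measurable functions on $\mathbb R^d$, indexed by strings of a fixed length at most $N$, with pseudo-dimension at most $V$. A Boolean circuit of size $N$ computes $h_\vartheta(x)$ to within $2^{-q}$ whenever $\|x\|_\infty\le2^q$. It reads $\vartheta$ and binary digits of $x$ of weight at least $2^{-N}$.
2. A randomized program, of length and running time at most $N$, that obtains exact values $f(x)$ at rational points of its choice and outputs $\vartheta$.

It *weakly learns* a class if, for every $f$ in the class, with probability at least $0.01$,
$$\mathbb E_{x\sim \mathcal N(0,I_d)}\big[(h_\vartheta(x)-f(x))^2\big]\le0.99\,\mathbb E_{x\sim \mathcal N(0,I_d)}\big[f(x)^2\big].$$

The capacity never exceeds the cost. ReLU or degree-$k$ networks with $p$ parameters have pseudo-dimension $p^{O(1)}$, whatever the precision of their weights (Goldberg and Jerrum, 1995). Directional derivatives and complex values of $f$ each reduce to $q+1$ real queries, so the model covers them too.

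### 3.1 Assumptions

Bits take values $\pm1$. A *formula* is a complete binary tree with $S\ge2$ leaves. Its leaves are input bits and its gates are arbitrary Boolean functions of two bits. A distribution on formulas is an *$X$-secure pseudorandom function* (PRF) if no oracle circuit of size $X$ distinguishes it from a random function with advantage above $1/X$. Fixing some inputs gives a PRF on fewer bits.

**Assumption 3.2 (PRFs in $\mathsf{NC}^1$).** There is a constant $a$ such that, for all large $\kappa$, there is a $\kappa^{\omega(1)}$-secure PRF on $\kappa$ bits with at most $\kappa^a$ leaves.

**Assumption 3.3 (Subexponential security).** Assumption 3.2 holds with security $2^{\kappa^\delta}$ for some constant $0<\delta<1$.

Assumption 3.2 follows from the nonuniform hardness of factoring Blum integers or of decisional Diffie–Hellman (Naor and Reingold, 2004). It also follows from ring learning with errors with suitable parameters (Banerjee et al., 2012). The subexponential versions give Assumption 3.3.

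### 3.2 Challenges

**Exact Queries See More Than the Truth Table.** A polynomial can approximate a Boolean function to exponential accuracy on a union of cells. However, the approximation error depends on the formula used, and exact queries reveal that error. Security of the truth table says nothing about this information.

**Convexity Weakens the Signal.** A nonnegative network can hold a signed quantity $g$ in the form $1+\varepsilon g$. A direct multiplication replaces $\varepsilon$ by roughly $\varepsilon^2$. After logarithmically many layers the hard part is exponentially small, and a learner can ignore it.

## 4 Construction

Let $t=r-2\ge1$, and let $S$ be the number of leaves of the PRF. Let $B\ge2$ be a power of two with
$$B\ge(rS\log B)^{C_0},\tag{1}$$
where $C_0$ is a sufficiently large constant. Put $D=B^{24}$. Let $\mathcal P$ be the space of polynomials in $y_1,\dots,y_t$ of degree less than $D$ in each variable.

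### 4.1 The Target

Write $\bar x=(x_1,\dots,x_r)$ and $u=\bar x/\|\bar x\|$. For $a\le t$, put $y_a=2u_a^2-1=\cos\theta_a$ with $\theta_a\in[0,\pi]$. The target is
$$f(x)=\|\bar x\|^qP(y),\qquad P=G+2^{-B}\big(2^{B/2}+M\big),\tag{2}$$
where $G\in\mathcal P$ is the *signal* and $M\in\mathcal P$ is the *mask*.

A family of functions of $u$ is *available* at depth $\ell$ and width $w$ if one input-convex network, with $\ell$ hidden layers of width at most $w$, expresses each of them on the unit sphere as a nonnegative combination of its last activations. A function is *cheap* if it is available at every depth beyond some $O(\log B)$, with width $B^{O(1)}(rS\log B)^{O(r)}$. By homogeneity, (2) is a network whenever $P$ is available at depth $L-1$.

### 4.2 The Signal

Split $[0,\pi]^t$ into $B^t$ equal cubes, called *cells*. The *core* of a cell is the concentric closed cube of half its side. The signs of $\cos(2^i\theta_a)$, for $a\le t$ and $0\le i<\log B$, give each cell a distinct label, its Gray code.

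Let $\Psi$ be the AND of eight independent PRF formulas on these labels. Put $\varphi_p=1$ if $\Psi=1$ on cell $p$, and $\varphi_p=0$ otherwise.

Let $\mathrm{Maj}(v)$ be the expected sign of a sum of $32B^3+1$ independent $\pm1$ variables of mean $v$. This is a polynomial in $v$. Put $\eta=B^{-7}$, let $K$ be the least power of $k$ with $K\ge B^9$, and define
$$\psi_{a,i}(y)=\mathrm{Maj}(T_{2^i}(y_a)),\qquad \omega(y_a)=\frac{1-\eta T_{2B}(y_a)}{1+\eta}.$$
Lemma B.1 builds a convex polynomial $\Gamma$ that equals $(3+\Psi)/2$ on Boolean inputs. The signal is
$$G(y)=\left(\frac{\frac12\Gamma(\psi(y))+\sum_{a}\omega(y_a)}{t+1}\right)^K.\tag{3}$$

Let $b_p$ equal $\big((1+\sum_a\omega(y_a))/(t+1)\big)^K$ on the core of cell $p$, and zero elsewhere. The signal approximates
$$G_\varphi=\sum_p\varphi_p\,b_p.$$
This function takes values in $[0,1]$ and depends only on the truth table of $\Psi$.

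### 4.3 The Mask

Take $D$ distinct nodes in $[-1,1]$, specified in Lemma C.1, and give them distinct labels in $\{\pm1\}^{\log D}$. Partition them into blocks $I_1,\dots,I_J$ of sizes
$$D_j=\Big\lceil\frac{D-\sum_{i<j}D_i}{S+1}\Big\rceil.$$
Each block takes at least a $1/(S+1)$ fraction of the remaining nodes. Hence
$$J\le1+(S+1)\ln D,\qquad \sum_{i<j}D_i+(S+1)(D_j-1)<D.\tag{4}$$

Let $E_j$ be the Lagrange interpolant that is $0$ on $I_1,\dots,I_{j-1}$ and $1$ on $I_j$. Let $\beta_{j,i}$ interpolate the $i$th label bit on $I_j$ alone.

The *grid* of $D^t$ node tuples splits into *boxes* $I_{j_1}\times\dots\times I_{j_t}$. Box $\mathbf j$ has *level* $|\mathbf j|=\sum_aj_a$. For a formula $\Phi$ on $t\log D$ bits, let $\widetilde\Phi$ be obtained by replacing each gate with its multilinear extension, and put
$$F_{\mathbf j,\Phi}(y)=\prod_{a=1}^tE_{j_a}(y_a)\cdot\widetilde\Phi\big((\beta_{j_a,i}(y_a))_{a,i}\big).$$
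The mask is
$$M=\sum_{\mathbf j\in[J]^t}Q^{-|\mathbf j|}\sum_{i=0}^{n_{|\mathbf j|}-1}2^{i-1}F_{\mathbf j,\Phi_{\mathbf j,i}}.\tag{5}$$
The $\Phi_{\mathbf j,i}$ are fresh independent PRF formulas. The integers $Q$ and $n_\ell$ are chosen in Appendix C.

## 5 Main Results

**Theorem 5.1 (Small models cannot be trained efficiently).** *For every even $k\ge2$ there are constants $c,C>0$ with the following property. Let $r\ge3$ and $q=k^{L-1}$, and suppose that*
$$(rSL)^C\le q,\qquad \sqrt q\,(rSL)^{Cr}\le d\le q^{2r}.$$
*If there is an $(Nq^r)^C$-secure PRF with $S$ leaves on at least $24rL$ bits, then no learner of cost $N$ and capacity $q^{cr}$ weakly learns $\mathcal N(d,L,r)$.*

The cost $N$ may far exceed $q^r$. The theorem therefore applies even to learners that know every coefficient of the target.

**Corollary 5.2 (Necessary overparameterization).** *Fix $r\ge3$ and let $d=q\to\infty$. Under Assumption 3.2, every weak learner for $\mathcal N(d,L,r)$ of polynomial cost has capacity greater than $d^{cr}$. Under Assumption 3.3, every weak learner of capacity $d^{cr}$ has cost at least $\exp(d^{c'/r})$. The constants $c,c'>0$ do not depend on $r$.*

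These targets have at most $Ld^2$ weights, and interpolation learns them with cost and capacity $d^{O(r)}$.

**Corollary 5.3 (Hardness for all models).** *Under Assumption 3.2, there is no constant $A$ such that every class $\mathcal N(d,L,r)$ with $q\le d$ has a weak learner of cost $d^A$. Under Assumption 3.3, there is a constant $C'$ such that, for large $d$ and*
$$C'\log\log d\le L\le\log_kd,$$
*weakly learning $\mathcal N(d,L,r)$ requires cost $d^{\Omega(L/\log\log d)}$ for a suitable $r\le\log d$.*

In both corollaries, the constants in the subexponential statements also depend on $a$ and $\delta$.

The hard networks are bias-free, have equal widths, and satisfy the evenness and nonnegativity conditions of Tang et al. (2026). Their first layer is rank-deficient and their depth grows with $d$, so there is no conflict with the positive result of that paper. We measure relative error instead of normalizing the output weights.

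## 6 Proof Sketch

### 6.1 A Simple Setting

Take $t=1$ and work over a large finite field. Suppose that a formula outputs a pseudorandom field element at each node, and consider $M=\sum_jF_{j,\Phi_j}$. By (4), $M$ is determined by its values at the nodes.

Term $j$ vanishes on earlier blocks and is pseudorandom on block $j$. Its values on later blocks may reveal the formula. The last term, however, has no later blocks, so its values can be replaced by uniform ones. These hide whatever the other terms contribute to the last block. The preceding term is now visible only on its own block, and the argument repeats. Thus $M$ is indistinguishable from a uniform polynomial of degree less than $D$.

In $t$ variables the same argument covers $D^t$ points with only $J^t=O(S\log D)^t$ terms.

### 6.2 Magnitudes, Convexity and Accuracy

Over the reals, a term can hide only smaller terms, so amplitudes must grow with the level. The smallest must exceed the error $|G-G_\varphi|$, and the largest must remain negligible next to $G$. Suitable nodes limit their ratio to $2^{O(t^2S^3\log^3B)}$, while the error is at most $e^{-B}$. Condition (1) leaves enough room.

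**Proposition 6.1 (Signal).** *The polynomial $G$ lies in $\mathcal P$, is cheap, and satisfies $|G-G_\varphi|\le e^{-B}$ on $[-1,1]^t$. Its coefficients have a common denominator of $B^{O(1)}$ bits that does not depend on $\Psi$.*

**Proposition 6.2 (Mask).** *Let $Q_0$ be a positive integer of $B^{O(1)}$ bits. There are nodes in $2^{-D^2}\mathbb Z$ and integers $Q,n_\ell$ such that the following hold.*

*(a) For every choice of formulas, $M\in\mathcal P$, $|M|\le2^{B/2}$ on $[-1,1]^t$, and $2^{B/2}+M$ is cheap. The coefficients of $M$ have a common denominator of $B^{O(1)}$ bits.*

*(b) There is a fixed distribution $U$ of tables on the grid with the following property. Let $g$ be any table with values in $[-1,1]\cap Q_0^{-1}\mathbb Z$. If the PRF is $X$-secure, circuits of size $X-B^{O(t)}$ distinguish $g+M|_{\rm grid}$ from $U$ with advantage at most $B^{O(t)}/X+2D^{-t}$.*

Exact queries to $f$ can therefore be simulated from the table $\varphi$ alone. It remains to show that a small model cannot fit a random table.

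Let $\nu$ be the probability measure on $\mathbb R^d$ whose density relative to the Gaussian is proportional to $\|\bar x\|^{2q}$. Write $\|\cdot\|_\nu$ for its $L^2$ norm, and put
$$\mu=\sum_p\|b_p\|_\nu^2,\qquad\gamma=10^{-5},\qquad\Delta(h,\varphi)=\|h-G_\varphi\|_\nu^2-0.99\|G_\varphi\|_\nu^2.$$

**Proposition 6.3 (Random signals need large models).** *We have $\mu\ge B^{-O(t)}$. Let $\mathcal H$ be a finite class of measurable $[0,1]$-valued functions of pseudo-dimension at most $B^{t/2}$. If the $\varphi_p$ are independent Bernoulli$(2^{-8})$ variables, then with probability at least $0.999$ every $h\in\mathcal H$ has $\Delta(h,\varphi)\ge3\gamma\mu/4$.*

A successful small learner would thus distinguish $\varphi$ from a random table.

## 7 Conclusion

Input convexity and exact queries do not remove the need for overparameterization. For deep polynomial networks on few relevant coordinates, efficient learners need capacity polynomially related to that of plain interpolation. Our bounds are conditional, concern bit complexity, and require growing depth. They leave open the best exponent of $d$ when $k$ and $L$ are both fixed.

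---

**Roadmap of the Appendix.** Appendix A develops exact computation with nonnegative weights. Appendices B, C and D prove Propositions 6.1, 6.2 and 6.3. Appendix E proves the theorem and its corollaries. Condition (1) is in force throughout, so $B$ exceeds any fixed constant. The constants in $O(\cdot)$ do not depend on $C_0$.

## A Computing with Nonnegative Weights

Nonnegative combinations of available functions are available. Networks of equal depth can be placed side by side, and their widths add. If $g$ is available at depth $\ell$, then $g^{k^i}$ is available at depth $\ell+i$.

A map $z:\mathbb S^{r-1}\to\mathbb S^{m-1}$ is *carried with strength* $\varepsilon\in(0,1]$ if the family $\{1+\varepsilon\langle\xi,z\rangle:\|\xi\|\le1\}$ is available. This family includes the constant $1$. We use two facts.

- **(F1)** If all $1\pm\varepsilon z_i$ are available, then $z$ is carried with strength $\varepsilon/\sqrt m$.
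- **(F2)** If $z^{(1)},\dots,z^{(n)}$ are carried with strength $\varepsilon$, then so is $n^{-1/2}(z^{(1)},\dots,z^{(n)})$.

In each case, Cauchy–Schwarz shows that the required function is a convex combination of the given functions and $1$.

### A.1 Positive Ridge Representations

**Lemma A.1.** *Let $m\ge3$ and $0<\varepsilon\le1$. Let $g$ be a polynomial of degree at most $j$, where $j\ge1$, with $|g|\le1$ on $\mathbb S^{m-1}$. The following hold on that sphere, with unit vectors $\xi$.*

*(a) For every integer $n\ge80j^2m/\varepsilon$, the function $1+g/2$ is a nonnegative combination of at most $(n+1)^m$ functions $(1+\varepsilon\langle\xi,z\rangle)^n$.*

*(b) If $j=2$, then $1+2^{-k-2}\varepsilon^2m^{-2}g$ is a nonnegative combination of at most $(m+1)^k$ functions $(1+\varepsilon\langle\xi,z\rangle)^k$.*

*(c) If $j=2$ and $g$ is even, then $1+g/(2m)$ is a nonnegative combination of at most $m^k$ functions $\langle\xi,z\rangle^k$.*

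*Proof.* In each case let $A$ be the integral operator on the sphere with the stated kernel, normalized so that $A1=1$. By the Funk–Hecke formula, $A$ acts by a scalar on spherical harmonics of each degree. It therefore preserves the polynomials of degree at most $j$.

Suppose $g=A\rho$ and $\delta\|\rho\|_\infty\le1$. Then $1+\delta g=A(1+\delta\rho)$ is an integral of kernel functions against a nonnegative density. These functions form a compact subset of a finite-dimensional space. Carathéodory's theorem replaces the integral by a nonnegative combination with at most that dimension many terms, which gives the stated counts. It remains to bound $A^{-1}g$.

(a) Fix $z$ and draw $\xi$ from the normalized kernel. The variable $v=1-\langle\xi,z\rangle\in[0,2]$ has density proportional to
$$v^{(m-3)/2}(2-v)^{(m-3)/2}(1+\varepsilon-\varepsilon v)^n.$$
Its ratio to the Gamma density proportional to $v^{(m-3)/2}e^{-\varepsilon nv/2}$ is nonincreasing. Hence $\mathbb Ev\le m/(\varepsilon n)$. The angle $\alpha$ between $\xi$ and $z$ satisfies $\alpha^2\le5v$, so $\mathbb E\alpha\le1/(4j)$.

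For $\rho$ of degree at most $j$, Bernstein's inequality on great circles gives $|\rho(\xi)-\rho(z)|\le j\alpha\|\rho\|_\infty$. Thus $\|A-I\|\le1/4$ on this space in the supremum norm, and $\|A^{-1}g\|_\infty\le4/3$.

(b) Decompose $g=g_0+g_1+g_2$ into harmonics. Here $g_0$ is the mean and $g_1$ is the odd part, so their supremum norms are at most $1$. That of $g_2$ is at most $2$.

Every kernel $\langle\xi,z\rangle^i$ is positive semidefinite. For $i=1$, its eigenvalue in degree one is $1/m$. For $i=2$, its eigenvalue in degree two is $2/(m(m+2))\ge m^{-2}$. The normalizing constant of $A$ is at most $2^k$. By the binomial expansion, the eigenvalues of $A$ in degrees one and two are at least $2^{-k}\varepsilon^2m^{-2}$. Hence $\|A^{-1}g\|_\infty\le2^{k+2}m^2\varepsilon^{-2}$.

(c) Now $g_1=0$. If $s$ is a coordinate of a uniform unit vector, the eigenvalue in degree two is
$$\frac{\mathbb E[s^k(ms^2-1)]}{(m-1)\,\mathbb E[s^k]}=\frac{k}{m+k}.$$
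Hence $\|A^{-1}g\|_\infty\le1+2(m+k)/k\le2m$. ∎

### A.2 Chebyshev Polynomials Without Loss of Strength

**Lemma A.2.** *For $a\le t$ and $0\le v<D$ there are maps $z_{a,v}:\mathbb S^{r-1}\to\mathbb S^{r-1}$ with first coordinate $T_v(y_a)$. For some $L_0=O(\log D)$, all these maps are carried with strength $\varepsilon_0=1/(2r^2)$ at every depth $\ell\ge L_0$, with width $D\,r^{O(r)}$.*

*Proof.* On $\mathbb R\times\mathbb R^{r-1}$ define
$$(c,s)\circ(c',s')=(cc'-\langle s,s'\rangle,\;cs'+c's).$$
Expanding the square gives $\|z\circ z'\|\le\|z\|\|z'\|$. For a fixed unit vector $e$, this product adds the angles of vectors of the form $(\cos\theta,\sin\theta\,e)$.

Let $z_{a,1}=(2u_a^2-1,\,2u_au_{-a})$, where $u_{-a}$ omits coordinate $a$. This is a unit vector with first coordinate $y_a$. Let $z_{a,v}$ be its $v$th power under $\circ$. This is a unit vector with first coordinate $T_v(y_a)$. By Lemma A.1(c) and (F1), $z_{a,1}$ is carried with strength $\varepsilon_0$ at depth one.

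We use two operations:

- $z_{a,v}\mapsto z_{a,jv}$ for $0\le j\le r$. This map has degree at most $r$ and is bounded by one on the sphere.
- $(z_{a,v},z_{a,v'})\mapsto z_{a,v+v'}$. In terms of the unit vector $(\zeta,\zeta')=(z_{a,v},z_{a,v'})/\sqrt2$, this is $2\zeta\circ\zeta'$. It has degree two and is bounded by one on $\mathbb S^{2r-1}$.

Let $i_0=O(\log r)$ be least with $k^{i_0}\ge320r^5$. By (F2), Lemma A.1(a) and (F1), either operation can be done in exactly $i$ layers, for any $i\in[i_0,2i_0]$. It uses $r^{O(r)}$ neurons per layer and gives strength $1/(2\sqrt r)\ge\varepsilon_0$.

Writing $v$ in base $r$, we obtain all $v<D$ in $2\lceil\log_rD\rceil$ parallel rounds. This takes $O(\log D)$ layers. The operation with $j=1$ passes a map forward unchanged. Repeating it adds any number of layers that is at least $i_0$. ∎

### A.3 General Formulas at Weak Strength

**Lemma A.3.** *Let $F$ be computed by a complete binary tree of depth $\tau$, where $2^\tau\le D$. Suppose each gate has the form $c_0+c_1g+c_2g'+c_3gg'$ with $\sum c_i^2\le1$. Suppose each leaf is a polynomial in one $y_a$, of degree less than $D$, bounded on $[-1,1]$ by $\Lambda\ge D$.*

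*Then there is $H=\Lambda^{O(2^\tau)}$, independent of the gates and leaves, such that $|F|\le H$ on $[-1,1]^t$ and $H+F$ is available at every depth $\ell\ge L_0+\tau$ with width $D^{O(1)}r^{O(r)}$.*

*Proof.* A gate is bounded by $2\max(1,|g|,|g'|)^2$, so $|F|\le(2\Lambda)^{2^\tau}$.

We represent each node as $g=\langle\lambda,z\rangle$, with $\lambda$ constant and $z$ a carried unit vector. At a leaf use $z=D^{-1/2}(z_{a,v})_{v<D}$, which has strength $\varepsilon_0$ by (F2). The Chebyshev coefficients of the leaf are at most $2\Lambda$ in absolute value, so $\|\lambda\|\le2D\Lambda$.

Suppose a gate has inputs $\langle\lambda,z\rangle$ and $\langle\lambda',z'\rangle$. Write $\lambda=\|\lambda\|e$ with $e$ a unit vector, and put $\hat g=\langle e,z\rangle$. Define
$$z''=\tfrac12\big(1,\;z,\;z',\;\hat gz',\;z-\hat ge\big),\qquad
\lambda''=2\big(c_0,\;c_1\lambda,\;c_2\lambda',\;c_3\|\lambda\|\lambda',\;0\big).$$
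Since $\|\hat gz'\|^2+\|z-\hat ge\|^2=1$, the vector $z''$ has norm one. The gate equals $\langle\lambda'',z''\rangle$, and $\|\lambda''\|\le2\max(1,\|\lambda\|,\|\lambda'\|)^2$.

Dimensions grow by a factor of at most five per level, so they never exceed $5^\tau rD\le D^5$. Each coordinate of $z''$ is a polynomial of degree at most two in $(z,z')/\sqrt2$, bounded by one on the whole unit sphere. Thus (F2), Lemma A.1(b) and (F1) carry $z''$ one layer later, using $D^{O(1)}$ neurons. The strength changes from $\varepsilon$ to $\varepsilon^2D^{-O(1)}$.

At the root, $\|\lambda\|/\varepsilon\le\Lambda^{O(2^\tau)}$. The function $H+F$ is available for every $H\ge\|\lambda\|/\varepsilon$. ∎

## B The Signal

**Lemma B.1 (Convex extension of a formula).** *There is a polynomial $\Gamma(s)$ equal to $(3+\Psi(s))/2$ on Boolean inputs. It is computed from the quantities $1\pm\eta s_i$ by $O(\log B)$ layers of width $O(S)$, with activation $\sigma$ and nonnegative rational weights. It is homogeneous of degree at most $KB$ in these quantities. Its coefficients have a common denominator of $B^{O(1)}$ bits that does not depend on $\Psi$.*

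*Proof.* Encode a bit $s$ by its two *rails* $(3+s)/2$ and $(3-s)/2$.

Put $A_\pm=(1\pm\eta)^K$. Since $\eta K\ge1$, we have $A_+\ge2A_-$. For $s=\pm1$, the rails equal
$$\frac{2A_+-A_-}{A_+^2-A_-^2}\,(1\pm\eta s)^K+\frac{A_+-2A_-}{A_+^2-A_-^2}\,(1\mp\eta s)^K.$$
Both coefficients are nonnegative. This produces the rails of the leaves.

For a gate with inputs $s,s'$ and each $(e,e')\in\{\pm1\}^2$, use four layers to form
$$\Big[\tfrac14\Big(\tfrac{3+es}2+\tfrac{3+e's'}2\Big)\Big]^{k^4}$$
from the input rails. This equals $1$ at $(s,s')=(e,e')$ and is at most $(3/4)^{16}<0.011$ at the other three Boolean points.

The matrix of values is therefore $I+E$ with $\|E\|_{\infty\to\infty}\le0.04$. Its inverse maps every vector in $\{1,2\}^4$ to a positive rational vector. So each output rail is a positive rational combination of these four functions.

Apply this at every gate, and let $\Gamma$ be the first rail of the root. The formula $\Psi$ has $8S$ leaves, so the degree is $K(8S)^{4\log k}\le KB$.

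The leaf rails have a common denominator of $B^{O(1)}$ bits. The gate weights come from a fixed finite set. Each level therefore raises the common denominator to the power $k^4$ and multiplies it by a constant, which proves the last claim. ∎

*Proof of Proposition 6.1.* **Degree and size.** Each $\psi_{a,i}$ has degree at most $17B^4$, is bounded by one on $[-1,1]$, and has dyadic coefficients of $B^{O(1)}$ bits. Hence
$$\deg G\le K\cdot KB\cdot17B^4\le17k^2B^{23}<D.$$
The denominator claim follows from Lemma B.1 and (3).

The Chebyshev coefficients of $\psi_{a,i}$ have absolute sum at most $36B^4$, and $36B^4\eta\le\varepsilon_0$. By Lemma A.2, the functions $1\pm\eta\psi_{a,i}$ and $\omega(y_a)$ are available at every depth at least $L_0$. Applying Lemma B.1 and then one $K$th power shows that $G$ is cheap.

**Bounds on $\Gamma$.** Nonnegative combinations and $k$th powers preserve nonnegative convex functions. So $\Gamma$ is convex and nonnegative on the cube. Its maximum there is attained at a vertex, so $0\le\Gamma\le2$. All $t+1$ summands in (3) thus lie in $[0,1]$.

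On a core, $\theta_a$ is at distance at least $\pi/(4B)$ from every multiple of $\pi/B$. These multiples include all zeros of $\cos(2^i\theta_a)$, so $|T_{2^i}(y_a)|\ge1/(2B)$. By Hoeffding's inequality, each $\psi_{a,i}(y)$ is within $\rho=2e^{-4B}$ of the corresponding label bit.

Each $1\pm\eta\psi_{a,i}$ is then within a factor $e^{\pm\rho}$ of its Boolean value. The polynomial $\Gamma$ has nonnegative coefficients and degree at most $KB$ in these quantities. On the core of cell $p$, therefore,
$$|\Gamma(\psi(y))-(1+\varphi_p)|\le2(e^{KB\rho}-1)\le e^{-3B}.$$

**Approximation.** There are three cases.

- Outside all cores, some $T_{2B}(y_a)\ge0$. Then $\omega(y_a)\le1-\eta/2$.
- On a core with $\varphi_p=0$, we have $\Gamma/2\le3/4$.
- On a core with $\varphi_p=1$, we have $|G-b_p|\le Ke^{-3B}\le e^{-B}$.

In the first two cases, $G_\varphi=0$ and the base in (3) is at most $1-B^{-8}$. Since $K\ge B^9$, this gives $G\le e^{-B}$. ∎

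## C The Mask

### C.1 Well-Conditioned Nodes

**Lemma C.1.** *There are distinct nodes in $[-1,1]\cap2^{-D^2}\mathbb Z$ for which all $E_j$ and $\beta_{j,i}$ are bounded by $\Lambda=D^{5J}$ on $[-1,1]$.*

*Proof.* We first choose real nodes, from the last block to the first. Pick $c_j\in[-1/2,1/2]$ such that
$$|T_{D_j}(\alpha)-c_j|\ge\frac1{4D}\quad\text{for every node }\alpha\text{ of a later block}.\tag{6}$$
This is possible because fewer than $D$ nodes each exclude an interval of length $1/(2D)$. Let $I_j$ consist of the $D_j$ roots of $T_{D_j}-c_j$.

At such a root $\alpha=\cos\theta$,
$$|T_{D_j}'(\alpha)|=D_j\,\frac{|\sin D_j\theta|}{\sin\theta}\ge\frac{\sqrt3}2D_j.$$
Also $|T_{D_j}'|\le D_j^2$ on $[-1,1]$. So the Lagrange basis polynomial
$$\frac{T_{D_j}(y)-c_j}{T_{D_j}'(\alpha)(y-\alpha)}$$
is bounded by $2D$. Interpolation on one block therefore increases the supremum norm by a factor of at most $2D^2$. This bounds $\beta_{j,i}$.

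Let $Z_j=\prod_{i<j}(T_{D_i}-c_i)$. Then $|Z_j|\le2^J$ on $[-1,1]$, and $|Z_j|\ge(4D)^{-J}$ on $I_j$ by (6). By uniqueness of interpolation, $E_j$ is $Z_j$ times the interpolant of $1/Z_j$ on $I_j$. Hence $|E_j|\le2D^2(8D)^J$.

It remains to round the nodes. Nodes in different blocks are at least $1/(4D^3)$ apart, by (6) and the derivative bound. Between two nodes of block $j$, the polynomial $T_{D_j}$ attains $\pm1$, so the same separation holds.

Round all nodes toward zero to multiples of $2^{-D^2}$. Each interpolant is a signed sum of at most $D$ products, each having fewer than $D$ factors $(y-\alpha')/(\alpha-\alpha')$. During rounding the nodes stay $1/(8D^3)$ apart, so derivatives with respect to the nodes are at most $D^{O(D)}$. Each interpolant changes by at most $D^{O(D)}2^{-D^2}\le1$ on $[-1,1]$. ∎

### C.2 Proof of Proposition 6.2

**The terms.** The degree of $F_{\mathbf j,\Phi}$ in $y_a$ is at most
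$$\sum_{i<j_a}D_i+(D_{j_a}-1)+S(D_{j_a}-1).$$
By (4), it lies in $\mathcal P$. By construction it has two further properties:

- **(T1)** On box $\mathbf j$, it equals $\Phi$ applied to the label of the grid point.
- **(T2)** It vanishes on every other box $\mathbf j'$ with $|\mathbf j'|\le|\mathbf j|$, because some $j_a'<j_a$.

The multilinear extension of a Boolean gate has coefficients in $\frac12\mathbb Z$ whose squares sum to one. After padding with constant leaves, each $F_{\mathbf j,\Phi}$ is a tree as in Lemma A.3 with at most $4St$ leaves. That lemma gives a common bound $H=\Lambda^{O(St)}$ for all terms.

There are at most $J(1+\log D)$ polynomials $E_j$ and $\beta_{j,i}$. Their coefficients have a common denominator $Q_1$ of $B^{O(1)}$ bits. So $(2Q_1)^{4St}$ is a common denominator for the coefficients of every term.

**Parameters.** Put
$$Q=2Q_0(2Q_1)^{4St}2^{tD^3},\qquad R=HD^{3t},\qquad n_\ell=\lceil\ell\log(QR)\rceil.$$
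Every term takes values in $2Q^{-1}\mathbb Z$ on the grid. Both $\log Q$ and $n_\ell$ are $B^{O(1)}$, so (5) has $J^tB^{O(1)}$ terms. The amplitude $A_\ell=2^{n_\ell}Q^{-\ell}$ lies in $[R^\ell,2R^\ell)$.

**Part (a).** The coefficients in (5) are positive, and those of a box of level $\ell$ sum to at most $A_\ell/2\le R^\ell$. Their total is at most $J^tR^{tJ}$. By (1) and (4),
$$\log\big(HJ^tR^{tJ}\big)=O(t^2S^3\log^3B)\le B/2.$$
This gives $|M|\le2^{B/2}$. It also shows that $2^{B/2}+M$ is a nonnegative combination of $1$ and the functions $H+F_{\mathbf j,\Phi_{\mathbf j,i}}$. Placing their networks side by side gives width $J^tB^{O(1)}r^{O(r)}$, so the function is cheap. The denominator claim follows from (5).

**Part (b).** Let $U$ have independent entries. At a point of level $\ell$, the entry is
$$Q^{-\ell}\sum_{i<n_\ell}2^{i-1}s_i,$$
with independent uniform signs $s_i$. This is uniform on an arithmetic progression with $2^{n_\ell}$ elements and spacing $Q^{-\ell}$. A shift by $z\in Q^{-\ell}\mathbb Z$ changes its law by at most $|z|/A_\ell$ in total variation.

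Let hybrid $\ell$ agree with $g+M$ at levels at most $\ell$, and with $U$ at higher levels. Hybrid $tJ$ is the real table and hybrid $t-1$ is $U$. We compare hybrids $\ell$ and $\ell-1$.

By (T2), formulas of level above $\ell$ do not affect hybrid $\ell$. By (T1) and (T2), a formula of level $\ell$ affects it only through its truth table on its own box. Replace these truth tables by random ones, one at a time. Each replacement changes the acceptance probability by at most $1/X$. Indeed, all other randomness can be fixed by averaging, and its contribution to the table can be hardwired with $B^{O(t)}$ gates.

Now condition on the formulas of lower level. Each entry at level $\ell$ is an independent copy of the corresponding entry of $U$, plus a fixed shift. The shift consists of $g$ and the terms of lower level. It lies in $Q^{-\ell}\mathbb Z$ by the choice of $Q$, and its absolute value is at most
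$$1+J^tHR^{\ell-1}\le2D^{-2t}A_\ell.$$
Removing these shifts gives hybrid $\ell-1$.

Across all levels we remove $D^t$ shifts, at a total variation cost of at most $2D^{-t}$. We replace $B^{O(t)}$ truth tables. This proves (b). ∎

## D Random Signals Need Large Models

*Proof of Proposition 6.3.* **The mass is spread over many cells.** Write $\mu_p=\|b_p\|_\nu^2$. Under $\nu$, the direction $u$ is uniform on $\mathbb S^{t+1}$. Its first $t$ coordinates are therefore uniform in the unit ball of $\mathbb R^t$. Since $|u_a|=\cos(\theta_a/2)$, the density of $\theta$ is
$$\rho_t\prod_a\sin(\theta_a/2)\cdot\mathbf 1\Big[\sum_a\cos^2(\theta_a/2)\le1\Big],$$
where $\rho_t\ge2^{-t}$ is the reciprocal volume of the ball.

This density is at most $\rho_t$ everywhere. It is at least $\rho_t/2$ on $[\pi-1/t,\pi]^t$, which contains at least $(B/(4t))^t$ cells.

As functions of $\theta$, the $b_p$ are translates of one another. Let $I=\int b_p^2\,d\theta$. Each $b_p$ equals one at the center of its core, and its partial derivatives on the core are at most $2BK$. Hence $I\ge B^{-O(t)}$. It follows that
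$$\mu\ge\tfrac12\rho_tI\Big(\frac B{4t}\Big)^t\ge B^{-O(t)},\qquad
\frac{\mu}{\max_p\mu_p}\ge\frac12\Big(\frac B{4t}\Big)^t\ge B^{3t/4}.\tag{7}$$

**One hypothesis.** Fix $h$ and omit cells with $\mu_p=0$. Let $a_p$ be $\langle h,b_p\rangle_\nu/\mu_p$ clipped to $[0,1]$. The $b_p$ have disjoint supports, so Bessel's inequality gives
$$\Delta(h,\varphi)\ge\sum_p\mu_p\big[(a_p-\varphi_p)^2-0.99\,\varphi_p\big].$$
The brackets are independent and lie in $[-1,1]$. Each has mean at least $2^{-8}(0.01-2^{-8})\ge2\gamma$. By Hoeffding's inequality and (7),
$$\Pr[\Delta(h,\varphi)<\gamma\mu]\le\exp\big(-\gamma^2B^{3t/4}/2\big).$$

**All hypotheses.** By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $V$ has an $\varepsilon$-net of size at most $e(V+1)(2e/\varepsilon)^V$ in $L^1$ of any probability measure. Take $\varepsilon=\gamma\mu/8$. The logarithm of the net size is $O(B^{t/2}t\log B)$.

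By a union bound, with probability at least $0.999$ every member of the net has $\Delta\ge\gamma\mu$. Finally,
$$|\Delta(h,\varphi)-\Delta(h',\varphi)|\le2\|h-h'\|_{L^1(\nu)},$$
which extends the bound to $\mathcal H$ with a loss of $\gamma\mu/4$. ∎

## E Proof of the Main Theorem

*Proof of Theorem 5.1.*

**Parameters.** Set $B=2^{\lfloor(L-1)/C_1\rfloor}$ for a large constant $C_1$. For sufficiently large $C$,
$$q^{c_1}\le B\le q^{1/C_1},\qquad c_1=\frac1{2C_1\log k},$$
and $(rSL)^C\le q$ implies (1). Put $c=c_1/6$. Since $t\ge r/3$, we have $q^{cr}\le B^{t/2}$. The formulas need at most $t\log D\le24rL$ input bits.

Let $Q_0$ be $2^{tD^3}$ times the denominator in Proposition 6.1. Then $G$ takes values in $Q_0^{-1}\mathbb Z$ on the grid. Apply Proposition 6.2 with this $Q_0$.

**Membership in the Class.** By Propositions 6.1 and 6.2(a), $P$ is cheap. For large $C_1$ and $C$, it is available at depth $L-1$ with width at most $\sqrt q\,(rSL)^{Cr}\le d$. Pad every layer to width $d$.

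The same propositions give
$$|P-G_\varphi|\le\zeta:=3\cdot2^{-B/2}\quad\text{on }[-1,1]^t.\tag{8}$$
Expanding in Chebyshev polynomials shows that the coefficients of $P$, as a polynomial in $u_1^2,\dots,u_t^2$, are at most $2^{O(tD)}$. They have a common denominator of $B^{O(1)}$ bits. Since $q\ge2tD$, expanding (2) gives coefficients of at most $B^{O(1)}+q\log r\le q^2$ bits. Thus $f\in\mathcal N(d,L,r)$ for every choice of formulas.

**A Test Built from the Learner.** Suppose a weak learner of cost $N$ and capacity $q^{cr}$ exists. Let $\bar h_\vartheta$ be $h_\vartheta(x)/\|\bar x\|^q$ clipped to $[0,1]$, and zero when $\bar x=0$. At each point this is a nondecreasing function of $h_\vartheta(x)$, so the pseudo-dimension remains at most $B^{t/2}$.

The test receives a table $\varphi$ on the cells and a table $Y$ on the grid. It proceeds as follows.

1. Interpolate $Y$ by $P_Y\in\mathcal P$.
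2. Run the learner for at most $N$ steps. Answer a query $x$ by $\|\bar x\|^qP_Y(y)$, or by zero if $\bar x=0$. These answers are rational because $q$ is even. Let $\vartheta$ be the output, using a default string if there is no valid output.
3. Estimate $\Delta(\bar h_\vartheta,\varphi)$ to within $\gamma\mu/8$, and accept if the estimate is below $\gamma\mu/2$.

In step 3 the integrand lies in $[-1,1]$ and $\mu\ge B^{-O(t)}$. So $B^{O(t)}$ independent samples from $\nu$ suffice. We have $\mathbb E_\nu\|x\|^2=d+2q$, and the Gaussian expectation of $\|\bar x\|^{2q}$ is at least $(2q-1)!!$. Hence each sample satisfies $\|x\|_\infty\le2^q$ and $\|\bar x\|\ge1$, except with probability at most $2^{1-q}$. On such samples the evaluator determines $\bar h_\vartheta$ to within $2^{-q}$, which is negligible next to $\gamma\mu$. Step 3 can therefore be made to fail with probability at most $0.001$.

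The samples are independent of the input to the test. Their digits, their cells, and approximations to $\|\bar x\|^q$ and $b_p$ can be hardwired, as can the threshold. Since $d\le q^{2r}$, the test is a distribution over circuits of size $(Nq^r)^{O(1)}$. PRF security applies to such distributions by averaging.

**Three Experiments.** Let $\widehat G_\varphi$ be the table of $G_\varphi$ on the grid, rounded to the nearest multiples of $2^{-B}$. Each entry is either zero or a fixed number times one $\varphi_p$. Consider these inputs to the test:

- **(E0)** The pseudorandom table $\varphi$, with $Y=P|_{\rm grid}$.
- **(E1)** The pseudorandom table $\varphi$, with $Y=\widehat G_\varphi+2^{-B/2}+2^{-B}U$.
- **(E2)** As in (E1), but with independent Bernoulli$(2^{-8})$ entries $\varphi_p$.

In (E0), the learner receives exact values of $f$. With probability at least $0.01$ it succeeds, which means
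$$\big\|h_\vartheta/\|\bar x\|^q-P\big\|_\nu\le\sqrt{0.99}\,\|P\|_\nu.$$
Clipping cannot increase the distance to $G_\varphi$. By (8),
$$\|\bar h_\vartheta-G_\varphi\|_\nu\le\sqrt{0.99}\,\|G_\varphi\|_\nu+2\zeta.$$
Thus $\Delta(\bar h_\vartheta,\varphi)\le8\zeta\le\gamma\mu/4$, where the last step uses (1). The test accepts (E0) with probability at least $0.009$.

In (E2), Proposition 6.3 applies simultaneously to every possible output of the learner. The test accepts with probability at most $0.002$.

To compare (E0) and (E1), fix $\Psi$ and put $g=2^B(G-\widehat G_\varphi)$ on the grid. Its values lie in $Q_0^{-1}\mathbb Z$, and $|g|\le(2/e)^B+1/2\le1$. Moreover,
$$P|_{\rm grid}=\widehat G_\varphi+2^{-B/2}+2^{-B}(g+M|_{\rm grid}).$$
For large $C$, Proposition 6.2(b) bounds the difference in acceptance probabilities by $B^{O(t)}(Nq^r)^{-C}+2D^{-t}$.

In (E1), the eight formulas in $\Psi$ are used only through their truth tables. Replacing these by random tables gives (E2), and changes the acceptance probability by at most $8(Nq^r)^{-C}$.

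For large $C$ these two differences sum to less than $0.007$. This is a contradiction. ∎

*Proof of Corollary 5.2.* Take $\kappa=\lfloor q^{1/(4aCr)}\rfloor$. For fixed $r$ and large $L$, both $S^{Cr}$ and $(rL)^{Cr}$ are at most $q^{1/4}$, and $\kappa\ge24rL$. The size conditions of Theorem 5.1 therefore hold with $d=q$.

If $N$ is polynomial in $d$, then $(Nq^r)^C$ is polynomial in $\kappa$, and Assumption 3.2 supplies the required security. If $N\le\exp(d^{c'/r})$ with $c'=\delta/(8aC)$, then $(Nq^r)^C\le2^{\kappa^\delta}$ for large $d$, and Assumption 3.3 supplies it. ∎

*Proof of Corollary 5.3.* A learner of cost $d^A$ has capacity at most $d^A$. Corollary 5.2 with $r>\max(3,A/c)$ gives the first claim.

For the second claim, take $\kappa=\lceil(\log d)^{3/\delta}\rceil$. For $r,L\le\log d$ and large $d$, we have $\kappa\ge24rL$ and $rSL\le(\log d)^b$, where $b=3+3a/\delta$. Choose
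$$r=\Big\lfloor\frac{\log d}{2bC\log\log d}\Big\rfloor.$$
Then $(rSL)^{Cr}\le\sqrt d$, and also $\sqrt q\le\sqrt d$. If $C'$ is large enough, $L\ge C'\log\log d$ gives $(rSL)^C\le q$ and $d\le q^{2r}$.

For $N=q^{cr}$, the required security is $2^{O(\log^2d)}\le2^{\kappa^\delta}$. Since capacity is at most cost, Theorem 5.1 rules out every weak learner of cost at most $q^{cr}=d^{\Omega(L/\log\log d)}$. ∎
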